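# Wasserstein Robust Classification Error under Gaussian Inputs: Optimality of the Simplex and Limits of Robust Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein robust accuracy of a classifier is its least accuracy over a Wasserstein ball of order $p$ around a reference distribution. We ask how large it can be when there are $K$ balanced classes and the inputs are a 1-Lipschitz image of a Gaussian vector. The labeling and the classifier are otherwise arbitrary. We prove that the regular simplex classifier maximizes the robust accuracy of the worst class, for every $K$, every $p\in[1,\infty]$, and every radius at which its accuracy is at least $2/(3p)$. For three classes, no restriction on the radius is needed. At finite $p$ an attack uses many perturbation sizes at once, and the weakest class may change with the size. Our proof compares the classes at unequal distances, chosen so that they consume their transport budgets at the same rate. When all classes share one budget, we determine the optimal accuracy as $K\to\infty$. For finite $p$ it vanishes at the sharp radius $\Gamma(p+1)^{1/p}/(2\sqrt{\log K})$.

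## 1 Introduction

A distributional attack may move some inputs far and others not at all, provided that its total transport cost is small. For a hypothesis $\theta$ and a reference distribution $P$, the Wasserstein robust accuracy is
$$
\mathcal A_p(\theta;\varepsilon,P)=\inf_{Q:\,W_p(P,Q)\le\varepsilon}Q(\theta\text{ classifies }(X,Y)\text{ correctly}),\tag{1}
$$
where transport preserves labels. Its complement $1-\mathcal A_p$ is the Wasserstein robust classification error. We study the largest value that (1) can take and the hypotheses that attain it.

**Wasserstein robust classification error.** Ho-Nguyen and Wright (2023) express this error through distances to misclassification. Le et al. (2025) prove that surrogate losses can order hypotheses differently from (1), and construct attacks that target (1) directly. Their experiments show how much stronger an attack becomes at finite $p$. At one fixed radius, a CIFAR-10 model with 74% accuracy at $p=\infty$ retains 43% at $p=2$ and 29% at $p=1$. An attack bounds the accuracy of one hypothesis. It does not tell us how much of this loss a better hypothesis could avoid.

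**Limits of robustness.** Fawzi et al. (2018) bound the robustness of every classifier when the inputs are generated smoothly from a Gaussian vector. They apply Gaussian isoperimetry to each decision region separately. Equality would require all regions to be half-spaces, so the bound is not attained for $K\ge3$. Exact optima under bounded perturbations are known for binary problems (Bhagoji et al., 2019; Pydi and Jog, 2020) and for certain mixtures of two or three Gaussians (Dobriban et al., 2023).

**Gaussian partitions.** Milman and Neeman (2022) prove that simplicial partitions minimize Gaussian perimeter. This concerns the first-order behavior of robust error at radius zero. Recent preprints treat perimeter in other spaces (arXiv:2612.38858; arXiv:2612.11573), the second through a sharp inequality for first moments of the cells. At positive distances, Gozlan and Herry (2018) obtain concentration bounds for several sets from eigenvalues, and list the Gaussian case among their open questions.

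Even a sharp inequality at each single distance does not settle (1) for finite $p$. It supplies a weak class at each distance, whereas we need one class that is weak after integration over distances. To our knowledge, the exact optimum in our setting was not known for any finite $p$, $K\ge3$, and $\varepsilon>0$.

**Contributions.**

- We determine the best possible worst-class Wasserstein robust accuracy. Theorem 2 shows that the simplex classifier attains it whenever its accuracy is at least $2/(3p)$, and at all radii when $K\le3$.
- We bound the accuracy under a shared budget for all $K$, $p$, and $\varepsilon$. Theorem 4 shows that the bound is sharp as $K\to\infty$ and locates the radius at which all accuracy is lost.
- We develop a method for passing from separated sets to transport budgets. Proposition 6 compares classes at unequal distances, which in general have no Euclidean realization. Lemma 7 selects distances along which this comparison can be integrated.

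**Organization.** Section 2 fixes the setting, Section 3 states the theorems, and Section 4 describes the method. Section 5 discusses what remains open. The proofs occupy Appendices A and B.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\Delta_K$ for the probability simplex. For matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $A^+$ is the pseudoinverse. The standard Gaussian measure is $\gamma$, its density is $\varphi$, and $\xi\sim\gamma$. The dimension is determined by context.

**Hypotheses and ground cost.** The data space is $\mathbb R^n\times[K]$, with $K\ge2$. A hypothesis is a measurable scoring function $f_\theta:\mathbb R^n\to\mathbb R^K$. A point $(x,y)$ is correctly classified if $f_{\theta,y}(x)>\max_{k\ne y}f_{\theta,k}(x)$, and is an error point otherwise. Fix $r\in[1,\infty]$. The distance $W_p$ uses the cost $\|x-x'\|_r$ between points with equal labels and $+\infty$ between other points.

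**Reference distribution.** We consider population distributions satisfying the following condition.

$(G)$ Each label has probability $1/K$, and $X$ has the law of $g(\xi)$ for some $N$ and some $g:\mathbb R^N\to\mathbb R^n$ with $\|g(x)-g(x')\|_r\le|x-x'|$.

Another Lipschitz constant only rescales $\varepsilon$. We write $P^i=P(\cdot\mid Y=i)$.

**Distances to misclassification.** Let $\mathsf d_\theta(x,y)$ be the $\|\cdot\|_r$-distance from $x$ to the inputs that are errors for label $y$. Put
$$
u(\rho)=P(\mathsf d_\theta\ge\rho),\qquad u_i(\rho)=P^i(\mathsf d_\theta\ge\rho),\qquad
C_p(u,\alpha)=\int_0^\infty(u(\rho)-\alpha)_+\,p\rho^{p-1}\,d\rho .
$$
The last quantity is the cost of lowering the accuracy to $\alpha$. The following is a form of the distance characterization of Ho-Nguyen and Wright (2023). It applies to any reference distribution, including $P^i$.

**Lemma 1.** For $\varepsilon>0$ and $p<\infty$,
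$$
\mathcal A_p(\theta;\varepsilon,P)=\min\{\alpha\in[0,1]:C_p(u,\alpha)\le\varepsilon^p\}.
$$
Moreover, $P(\mathsf d_\theta>\varepsilon)\le\mathcal A_\infty(\theta;\varepsilon,P)\le u(\varepsilon)$.

**The simplex classifier.** Take $r=2$, $X\sim\gamma$ on $\mathbb R^K$, $Y=\operatorname{argmax}_iX_i$, and $f(x)=x$. The decision regions are the cones $\Omega_i=\{x:x_i=\max_jx_j\}$. In every class, the distance to misclassification has survival function
$$
a_K(t)=K\gamma(\Omega_1+\sqrt2\,te_1)=\Pr\big(\xi_{(1)}-\xi_{(2)}\ge\sqrt2\,t\big),\tag{2}
$$
where $\xi_{(1)}\ge\xi_{(2)}$ are the two largest of $K$ independent standard normals. This function is smooth and strictly decreasing, with $a_K(0)=1$. It is log-concave by Prékopa's theorem.

By Lemma 1, the robust accuracy of the simplex classifier, both overall and in each class, is
$$
S_{K,p}(\varepsilon)=\min\{\alpha\in[0,1]:C_p(a_K,\alpha)\le\varepsilon^p\},\qquad S_{K,\infty}(\varepsilon)=a_K(\varepsilon).
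$$

## 3 Optimal Wasserstein Robust Accuracy

We first give each class its own Wasserstein ball, and then consider one ball around the whole distribution.

### 3.1 The simplex maximizes worst-class robust accuracy

**Theorem 2 (Optimality of the simplex).** Let $P$ satisfy $(G)$, and let $p\in[1,\infty]$ and $\varepsilon>0$. Every hypothesis $\theta$ satisfies
$$
\min_{i\in[K]}\mathcal A_p(\theta;\varepsilon,P^i)\le\max\Big\{S_{K,p}(\varepsilon),\ \frac{2}{3p}\Big\}.
$$
If $K\le3$, the right side can be replaced by $S_{K,p}(\varepsilon)$.

Appendix A.4 contains the proof. For $r=2$ and $S_{K,p}(\varepsilon)\ge2/(3p)$, the bound is attained. No choice of dimension, generator, labeling, or nonlinear classifier then improves on the simplex. This covers accuracies of at least $2/3$ at $p=1$, of at least $1/3$ at $p=2$, and all accuracies at $p=\infty$.

Attacking every class with radius $\varepsilon$ is feasible in (1). In the same range, therefore, the simplex also maximizes the overall accuracy (1) among hypotheses whose classes have equal robust accuracies.

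**Example 3 (Three classes).** For $K=3$, integration in polar coordinates gives
$$
C_1(a_3,0)=\frac{3}{2\sqrt{2\pi}},\qquad C_2(a_3,0)=1-\frac{3\sqrt3}{4\pi}.
$$
Under $(G)$, every hypothesis thus has a class with zero $W_1$ robust accuracy at radius $3/(2\sqrt{2\pi})$. It also has a class with zero $W_2$ robust accuracy at radius $(1-3\sqrt3/(4\pi))^{1/2}$. For $r=2$, neither radius can be decreased.

### 3.2 A shared budget and many classes

**Theorem 4 (Limit of robust accuracy).** Let $P$ satisfy $(G)$, and let $p\in[1,\infty]$ and $\varepsilon>0$. For every hypothesis and every integer $2\le m\le K$,
$$
\mathcal A_p(\theta;\varepsilon,P)\le\max\{m/K,\ S_{m,p}(\varepsilon)\}.\tag{3}
$$
For $r=2$, $\tau>0$, and $\varepsilon_K=\tau/(2\sqrt{\log K})$,
$$
\lim_{K\to\infty}\ \sup_{P,\theta}\mathcal A_p(\theta;\varepsilon_K,P)=
\begin{cases}
\min\{\alpha\in[0,1]:\int_\alpha^1(-\log v)^p\,dv\le\tau^p\},&p<\infty,\\
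e^{-\tau},&p=\infty,
\end{cases}
$$
where $P$ ranges over distributions satisfying $(G)$. The simplex classifier attains this limit.

Appendix A.5 contains the proof. For finite $p$, the limit is zero exactly when $\tau\ge\Gamma(p+1)^{1/p}$. At $\tau=1$, for instance, the optimal limiting accuracy is $1/e$ against $W_\infty$ attacks and zero against $W_1$ attacks. A large gap between these attacks is therefore unavoidable under $(G)$. For comparison, applying isoperimetry separately to regions of measure $1/K$ gives $e^{-\tau/\sqrt2}$ in place of $e^{-\tau}$.

## 4 From Separated Sets to Transport Budgets

The proof of Theorem 2 has two stages. The first bounds the probabilities $u_i(\rho_i)$ jointly when the distances $\rho_i$ differ. The second chooses these distances from the transport costs.

### 4.1 Comparing classes at unequal distances

For $\rho_1,\dots,\rho_K>0$, define the closed sets $A_i=\{x\in\mathbb R^N:\mathsf d_\theta(g(x),i)\ge\rho_i\}$. They satisfy
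$$
u_i(\rho_i)\le K\gamma(A_i),\qquad \operatorname{dist}(A_i,A_j)\ge\rho_i+\rho_j\quad(i\ne j).\tag{4}
$$
Indeed, if $x\in A_i$ and $x'\in A_j$ were closer, some point between $g(x)$ and $g(x')$ would be classified correctly for both labels.

For $\Sigma\succeq0$, $U\sim N(0,\Sigma)$, $h\in\mathbb R^K$, and $q\in\Delta_K$, set
$$
\Lambda(\Sigma,h)=-\log\mathbb E\,e^{-\max_i(U_i+h_i)},\qquad
\mathcal E(\Sigma,q)=\inf_h\{\Lambda(\Sigma,h)-\langle q,h\rangle\}+\frac12\sum_iq_i\Sigma_{ii}.
$$

**Proposition 5 (Separated sets).** Let $c$ be a matrix with rows $c_1,\dots,c_K$.

(a) If closed sets $A_i\subseteq\mathbb R^N$ lie at positive mutual distances and $\operatorname{dist}(A_i,A_j)\ge|c_i-c_j|$, then for all $q\in\Delta_K$,
$$
D(q,A):=\sum_{i:\,q_i>0}q_i\log\frac{q_i}{\gamma(A_i)}\ \ge\ \mathcal E(cc^\top,q).
$$

(b) If $c_i\in\mathbb R^K$ and $\ell(c):=\frac1{\sqrt2(K-1)}\sum_i\langle c_i,e_i-\mathbf 1/K\rangle$ is positive, then
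$$
\mathcal E(cc^\top,\mathbf 1/K)\ge-\log a_K(\ell(c)).
$$
Equality holds for $c_i=\sqrt2\,te_i$, where $\ell(c)=t$.

This auxiliary inequality is proved in Appendix B. For $K\ge4$ it cannot simply be applied with $|c_i-c_j|=\rho_i+\rho_j$, because such points need not exist. We use a smaller configuration that is exact to first order at equal distances. Define
$$
s(w)=\Big(\frac52-\frac32w^{-2/3}\Big)_+,\qquad \kappa(t)=-\frac{a_K'(t)}{a_K(t)}.
$$

**Proposition 6 (Unequal distances).** Under $(G)$, for all $t>0$ and $w_1,\dots,w_K\ge0.46$,
$$
\sum_{i=1}^K\Big[\log\frac{u_i(tw_i)}{a_K(t)}+t\kappa(t)\big(s(w_i)-1\big)\Big]\le0.\tag{5}
$$

### 4.2 Matching transport budgets

Each summand in (5) involves only one class. A class that costs more to attack than a simplex class can make its summand positive on average.

**Lemma 7 (Budget matching).** Let $1\le p<\infty$, $2/(3p)\le\alpha<1$, and $a_K(R)=\alpha$. Let $u:(0,\infty)\to[0,1]$ be nonincreasing, with $C_p(u,\alpha)>C_p(a_K,\alpha)$. Then there is a bounded measurable $w:(0,R)\to[0.46,\infty)$ such that $u(tw(t))>\alpha$ and
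$$
\int_0^R\Big[\log\frac{u(tw(t))}{a_K(t)}+t\kappa(t)\big(s(w(t))-1\big)\Big]a_K(t)\,t^{p-1}\,dt>0.
$$

The weight in this integral does not depend on the class. By (5), the classes cannot all cost more to attack than a simplex class.

## 5 Conclusion

Under Gaussian-generated inputs, one linear classifier is exactly optimal for worst-class robustness against Wasserstein attacks of every order, throughout the range $S_{K,p}(\varepsilon)\ge2/(3p)$. With many classes, it is also asymptotically optimal under a shared budget.

Two questions are left open. We do not know whether the term $2/(3p)$ can be removed for $K\ge4$. We also have not determined the exact shared-budget optimum at finite $K$ and finite $p$. The simplex does not always attain that optimum, since a constant classifier retains accuracy $1/K$ at every radius.

## Appendix A. Proofs of Main Results

We abbreviate $a=a_K$.

### A.1 Proof of Lemma 1

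Let $p<\infty$. If $Q$ has accuracy $\alpha$, any coupling of $P$ and $Q$ moves mass at least $u(\rho)-\alpha$ through a distance of at least $\rho$. Hence $W_p^p(P,Q)\ge C_p(u,\alpha)$.

Conversely, suppose that $C_p(u,\alpha)\le\varepsilon^p$. Select the mass $1-\alpha$ with the smallest values of $\mathsf d_\theta$, splitting ties if necessary. The integral of $\mathsf d_\theta^p$ over this mass is $C_p(u,\alpha)$. Move each selected point to an error point within distance $\mathsf d_\theta+\eta$. A countable dense set of error points makes this choice measurable. The resulting law is within $\varepsilon+\eta$ of $P$, so mixing it into $P$ with weight $(\varepsilon/(\varepsilon+\eta))^p$ gives a feasible law. Let $\eta\downarrow0$.

For $p=\infty$, points with $\mathsf d_\theta<\varepsilon$ can be moved to errors, and points with $\mathsf d_\theta>\varepsilon$ cannot. ∎

### A.2 Proof of Proposition 6

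**Part 1: A Euclidean configuration.** We show that
$$
2s(w)^2+2s(w')^2\le(w+w')^2\qquad(w,w'\ge0.46).\tag{6}
$$
By Euclidean duality and symmetry, it suffices to prove $bs(w)+b's(w')\le w+w'$ whenever $0\le b\le b'$ and $b^2+b'^2=2$. Put
$$
\psi(b)=\sup_{w>0}\Big\{b\Big(\frac52-\frac32w^{-2/3}\Big)-w\Big\}=\frac52\big(b-b^{3/5}\big).
$$
Then $bs(w)-w\le\max\{\psi(b),-0.46\}$. Since $1\le b'\le\sqrt2$, we also have
$$
b's(w')-w'\le\psi(b')\le\psi(\sqrt2)<0.458.
$$

Let $b_0=(3/5)^{5/2}$, so that $\psi(b_0)=-(3/5)^{3/2}<-0.46$. If $b\le b_0$, then $bs(w)-w\le b_0s(w)-w\le-0.46$, which suffices.

For $b_0\le b\le1$, it remains to show that $\psi(b)+\psi(b')\le0$. Write $b^2=1-y$ and $b'^2=1+y$. The binomial series gives
$$
\psi(b)+\psi(b')=5\sum_{k=2,4,\dots}\left(\left|\binom{3/10}{k}\right|-\left|\binom{1/2}{k}\right|\right)y^k .
$$
At $k=4$ the two absolute values are $0.9639/24$ and $0.9375/24$, and their ratio increases with $k$. Thus all coefficients with $k\ge4$ are positive, and the sum divided by $y^2$ increases in $y$. It is negative at $b=b_0$, and hence at every smaller $y>0$. This proves (6).

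**Part 2: Comparison with the simplex.** Take $\rho_i=tw_i$ and $c_i=\sqrt2\,t\,s(w_i)e_i$. By (6), $|c_i-c_j|\le\rho_i+\rho_j$. Moreover, $\ell(c)=t\bar s$, where $\bar s$ is the mean of the $s(w_i)$. Equation (4), Proposition 5, and log-concavity of $a$ give
$$
\frac1K\sum_i\log u_i(tw_i)\le\log a(t\bar s)\le\log a(t)-t\kappa(t)(\bar s-1).
$$
If $\bar s=0$, the first inequality holds because $u_i\le1$. ∎

### A.3 Proof of Lemma 7

We use a monotone parametrization, as in the classical proofs of the one-dimensional Prékopa–Leindler inequality.

**Part 1: Choice of distances.** Choose $\lambda>1$ with $\lambda C_p(a,\alpha)<C_p(u,\alpha)$. For $t\in[0,R]$, define $\rho(t)$ as the least solution of
$$
\int_0^{\rho(t)}(u(v)-\alpha)_+\,pv^{p-1}\,dv=\lambda\int_0^t(a(v)-\alpha)\,pv^{p-1}\,dv .\tag{7}
$$
The left integral is not exhausted at $\rho(R)$. Hence $u-\alpha$ is bounded below by a positive constant on $(0,\rho(R)]$, and $\rho^p$ is a Lipschitz function of $t^p$. In particular, $w=\rho/t$ is bounded. For almost every $t$,
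$$
J:=\frac{d(\rho^p)}{d(t^p)}=w^p\Big(1+\frac{tw'}w\Big)=\lambda\,\frac{a(t)-\alpha}{u(\rho(t))-\alpha}>0.\tag{8}
$$

**Part 2: The bound $w\ge0.46$.** Use $u\le1$ in (7). Since $a$ decreases, and $a(Rv)\ge\alpha^v$ on $[0,1]$ by log-concavity,
$$
w(t)^p\ge\int_0^1\frac{a(tv)-\alpha}{1-\alpha}\,pv^{p-1}\,dv\ge\int_0^1\frac{\alpha^v-\alpha}{1-\alpha}\,pv^{p-1}\,dv .
$$
The last fraction is the survival function of the density proportional to $\alpha^v$ on $[0,1]$, so it increases with $\alpha$. We may therefore replace $\alpha$ by $e^{-T}$, where $T=\log(3p/2)$. Integration by parts and Jensen's inequality give
$$
w(t)^p\ge\frac T{e^T-1}\int_0^1v^pe^{T(1-v)}\,dv\ge\frac T{e^T-1}\cdot\frac{e^{T/(p+2)}}{p+1}=:\Psi(p).
$$
We have $\Psi(1)=(3/2)^{1/3}\log(3/2)>0.464$. The inequality $e^T/(e^T-1)-1/T\le1/2+T/12$ yields
$$
-(\log\Psi)'(p)\le\frac1{2(p+2)}+\frac T{(p+2)^2}+\frac T{12p}+\frac1{p+1}.
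$$
Because $T\le p-1/2$, the first two terms total at most $(3p+1)/(2(p+2)^2)\le9/40$. The other two are at most $1/(8e)$ and $1/2$. The sum is below $0.772<-\log0.46$. Hence $\Psi(p)\ge0.46^p$ for all $p\ge1$.

**Part 3: Integration.** Put $\beta=2/(3p)\le\alpha$. The second derivative of $y\mapsto(e^y-\alpha)^\beta$ has the sign of $\beta e^y-\alpha$, so this function is concave when $\alpha<e^y\le1$. Its tangent at $y=\log a(t)$, together with (8) and $\lambda>1$, gives
$$
a\log\frac{u(\rho)}a>(a-\alpha)\frac{J^{-\beta}-1}\beta .
$$
Let $F=\frac32(w^{-2/3}-1)$. From $(1+y)^{-\beta}\ge1-\beta y$ we obtain
$$
\frac{J^{-\beta}-1}\beta\ge pF+tF'=t^{1-p}(t^pF)' .
$$
Both $F$ and $tF'$ are bounded, by Part 2 and (8). Since $a(R)=\alpha$, integration by parts produces no boundary terms, and
$$
\int_0^Ra\log\frac{u(\rho)}a\,t^{p-1}\,dt>\int_0^R(a-\alpha)(t^pF)'\,dt=\int_0^Rt\kappa F\,a\,t^{p-1}\,dt .
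$$
Finally, $F\ge1-s(w)$ and $\kappa\ge0$. ∎

### A.4 Proof of Theorem 2

**Part 1: General $K$.** For $p=\infty$, apply (5) with $t=\varepsilon$ and all $w_i=1$. Some class has $u_i(\varepsilon)\le a(\varepsilon)$, and Lemma 1 applies.

For $p<\infty$, let $\alpha=\max\{S_{K,p}(\varepsilon),2/(3p)\}<1$. Suppose that $C_p(u_i,\alpha)>C_p(a,\alpha)$ for every $i$. Lemma 7 provides functions $w_i(t)$. Insert them into (5) and integrate against $a(t)t^{p-1}\,dt$ on $(0,R)$. The result is nonpositive by (5) and positive by Lemma 7, a contradiction. Some class therefore has
$$
C_p(u_i,\alpha)\le C_p(a,\alpha)\le\varepsilon^p.
$$
Its robust accuracy is at most $\alpha$ by Lemma 1.

**Part 2: $K\le3$.** Given $\rho_i>0$, let $\bar\rho$ be their geometric mean. The distances $\rho_i+\rho_j$ are realized by a segment or a triangle. Center it, let $\Sigma$ be its Gram matrix, and take $c=\Sigma^{1/2}$. Then $\ell(c)=\operatorname{tr}\Sigma^{1/2}/(\sqrt2(K-1))$.

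For $K=2$, this equals $(\rho_1+\rho_2)/2\ge\bar\rho$. For $K=3$, the product of the two nonzero eigenvalues of $\Sigma$ is $4/3$ times the squared area of the triangle. By Heron's formula this product is
$$
\tfrac43\rho_1\rho_2\rho_3(\rho_1+\rho_2+\rho_3)\ge4\bar\rho^4,
$$
so again $\ell(c)\ge\bar\rho$.

Proposition 5 and (4) give $\prod_iu_i(\rho_i)^{1/K}\le a(\bar\rho)$. Superadditivity of the geometric mean then gives, for every $\alpha\ge0$,
$$
\prod_i(u_i(\rho_i)-\alpha)_+^{1/K}\le(a(\bar\rho)-\alpha)_+ .
$$
Multiply by $p\bar\rho^p$ and apply the Prékopa–Leindler inequality in the variables $\log\rho_i$, as in Ball (1988). We obtain
$$
\prod_iC_p(u_i,\alpha)^{1/K}\le C_p(a,\alpha).
$$
Take $\alpha=S_{K,p}(\varepsilon)$ and conclude as in Part 1. ∎

### A.5 Proof of Theorem 4

Suppose that $u(\rho)\ge m/K$, and use the sets in (4) with every $\rho_i=\rho$. The probability vector $q_i=u_i(\rho)/(Ku(\rho))$ has entries at most $1/m$. It is therefore a convex combination of uniform distributions on $m$ labels.

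The function $\mathcal E(2\rho^2I,\cdot)$ is concave, and indices of weight zero may be deleted (Appendix B, Part 1). Proposition 5 gives
$$
-\log u(\rho)\ge D(q,A)\ge\mathcal E(2\rho^2I,q)\ge-\log a_m(\rho).
$$
Thus $u\le\max\{m/K,a_m\}$ everywhere, and Lemma 1 yields (3).

For $m$ independent standard normals, $\sqrt{2\log m}\,(\xi_{(1)}-\xi_{(2)})$ converges in law to a standard exponential variable (Leadbetter et al., 1983). Hence, for both $m=K$ and $m=\lceil K/\log K\rceil$,
$$
a_m\big(\rho/(2\sqrt{\log K})\big)\to e^{-\rho}.
$$
For $p<\infty$ and $\alpha>0$, the rescaled integrands eventually have a common bounded support. Therefore
$$
(2\sqrt{\log K})^pC_p(a_m,\alpha)\to\int_\alpha^1(-\log v)^p\,dv .
$$
The limit is continuous and strictly decreasing in $\alpha$. It follows that $S_{m,p}(\varepsilon_K)$ converges to the stated value for both choices of $m$. The first choice gives the lower bound. The second, inserted in (3), gives the upper bound. ∎

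## Appendix B. Proof of Proposition 5

**Part 1: Elementary properties.** Define
$$
\Lambda_0(\Sigma,h)=\mathbb E\max_i(U_i+h_i),\qquad M(\Sigma,q)=\inf_h\{\Lambda_0(\Sigma,h)-\langle q,h\rangle\}.
$$
The bound $|\max_i(U_i+h_i)-\max_ih_i|\le\|U\|_\infty$ is uniform in $h$. Realizing $U=\Sigma^{1/2}\xi$, we see that $\mathcal E$ is finite and continuous in $\Sigma$, uniformly in $q$. Replacing $h$ by $\lambda h$ also gives
$$
M(\lambda^2\Sigma,q)=\lambda M(\Sigma,q),\qquad M(\Sigma,q)=\lim_{\lambda\downarrow0}\mathcal E(\lambda^2\Sigma,q)/\lambda.\tag{9}
$$
As an infimum of affine functions, $\mathcal E$ is concave and upper semicontinuous in $q$. If $q_i=0$, sending $h_i\to-\infty$ deletes index $i$. Completing the square shows that $\mathcal E(cc^\top,q)$ is unchanged by a common translation of the $c_i$.

For the rest of this part, let $\Sigma=cc^\top\succ0$, with $c$ square, and let $q$ have positive entries. Both infima are then attained.

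*Derivatives.* The Hessian $H_0=\nabla_h^2\Lambda_0$ has zero row sums and negative off-diagonal entries. It is thus positive semidefinite with kernel $\mathbb R\mathbf 1$.

The Hessian $H=\nabla_h^2\Lambda$ is also positive semidefinite with this kernel. To see this, put $\chi(x)=\max_i(\langle c_i,x\rangle+h_i)$ and $\pi\propto e^{-\chi}\gamma$. Then
$$
(cv)^\top H(cv)=|v|^2-\operatorname{Var}_\pi\langle v,x\rangle\ge0
$$
by the inequality $\operatorname{Var}_\pi f\le\mathbb E_\pi|\nabla f|^2$ of Brascamp and Lieb (1976). If equality holds, taking a first variation gives $\operatorname{Cov}_\pi(\langle v,x\rangle,f)=\mathbb E_\pi\partial_vf$ for all test functions $f$. Integration by parts makes $\partial_v\chi$ constant, so $cv\in\mathbb R\mathbf 1$.

The implicit function theorem now shows that $\mathcal E$ and $M$ are smooth. Evaluate $H$ and $H_0$ at the respective minimizers. The Gaussian heat equation and Legendre duality give
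$$
\nabla_\Sigma\mathcal E=\tfrac12L,\quad\nabla_q^2\mathcal E=-H^+,\qquad\nabla_\Sigma M=\tfrac12H_0,\quad\nabla_q^2M=-H_0^+,\tag{10}
$$
where $L=H+\operatorname{diag}q-qq^\top$, and the $q$-derivatives act on $\mathbf 1^\perp$.

*Two bounds.* Every random index $I$ with law $q$ satisfies $\mathbb EU_I\le M$. This holds for singular covariances too. Equality holds for $I=\operatorname{argmax}_i(U_i+h_i)$ at the minimizing $h$. Applying Cauchy–Schwarz to $\mathbb E(U_I-U_k)$, where $q_k$ is largest, gives
$$
0\le M(\Sigma,q)\le C\sqrt{1-\max_iq_i}.\tag{11}
$$
Here and below, $C$ depends only on $\Sigma$.

Next let $\bar c=\sum_iq_ic_i$ and $U=c\xi$. Take $\Pr(I=i\mid\xi)=q_i(1+b\langle c_i-\bar c,\operatorname{sgn}\xi\rangle)$ for a small constant $b>0$ depending only on $\Sigma$. This gives $\sum_iq_i|c_i-\bar c|^2\le CM$. Center the $c_i$ and use Jensen's inequality $\Lambda\le\Lambda_0$ to obtain
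$$
\mathcal E(\lambda^2\Sigma,q)\le(\lambda+C\lambda^2)M(\Sigma,q).\tag{12}
$$

**Part 2: $\mathcal E$ and $M$ are concave in $\Sigma$.** We use the following consequence of the Hodge–Riemann relations for simple polytopes (McMullen, 1993; Timorin, 1999).

> Let a simple polytope of dimension $d\ge4$ be defined by $F$ inequalities with right sides $b$. Near $b$, its volume is a homogeneous polynomial $V$ of degree $d$. On homogeneous second-order differential operators with constant coefficients, the form $(\mathcal D,\mathcal D')\mapsto(\mathcal D\mathcal D'V)(b)$ has at most $F-d-1$ negative eigenvalues.

Indeed, the three Lefschetz summands in degree two have signs $+,-,+$, and the middle one has dimension at most $F-d-1$.

Fix $\Sigma\succ0$ and put $Z=e^{-\Lambda}$. We claim that the form $\mathcal B(\mathcal D,\mathcal D')=(\mathcal D\mathcal D'Z)(h)$, on constant-coefficient operators of order at most two, has at most $K-1$ negative eigenvalues.

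Let $\varphi_\Sigma$ be the density of $U$. Then
$$
Z(h)=\int_{y\ge h}\omega(y)\,dy,\qquad\omega(y)=\int_{\mathbb R}e^{-t}\varphi_\Sigma(t\mathbf 1-y)\,dt .
$$
The function $\log\omega$ is a concave quadratic whose Hessian has kernel $\mathbb R\mathbf 1$, and $\omega(y+t\mathbf 1)=e^{-t}\omega(y)$. After a translation and multiplication by a positive constant, we may assume that
$$
\omega(y)=\exp\big(-\bar y-\tfrac12|\zeta(y)|^2\big).
$$
Here $\bar y$ is the mean coordinate, and $\zeta$ is linear with kernel $\mathbb R\mathbf 1$ and range $\mathbf 1^\perp$. Define
$$
l_k(y)=1+\frac{\zeta_k(y)}{\sqrt m}-\frac{\bar y}{Km},\qquad\omega_m=\prod_{k=1}^K(l_k)_+^m,\qquad Z_m(h)=\int_{y\ge h}\omega_m .
$$
The polynomials $m(\prod_kl_k-1)$ converge coefficientwise to $\log\omega$. Where all $l_k\ge0$, we have $\prod_kl_k\le e^{-\bar y/m}$. Thus the derivatives of $\omega_m$ through order four converge pointwise. On $\{y\ge h\}$ they are dominated by a polynomial times $e^{-\bar y/2}$. The corresponding derivatives of $Z_m$ therefore converge to those of $Z$.

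Now $Z_m(h)/(m!)^K$ is the volume of the polytope
$$
\Big\{(y,t)\in\mathbb R^K\times\mathbb R^{K\times m}:\ y\ge h,\ t\ge0,\ \textstyle\sum_jt_{kj}\le l_k(y)\ \text{for all }k\Big\}.
$$
For large $m$ it has dimension $d=K+Km$ and is defined by $d+K$ inequalities. The inequalities other than $y\ge h$ have independent normals, so it is simple for almost every $h$.

Homogenize an operator of order at most two by multiplying its terms by powers of $d^{-1}\sum_jb_j\partial_j$, with the coefficients $b_j$ frozen. By Euler's identity, this multiplies a derivative of order $j\le4$ in the form by $\prod_{k=j}^3(1-k/d)$, which tends to one. Hence $\mathcal B$ is a limit of forms with at most $K-1$ negative eigenvalues. This proves the claim for almost every $h$, and then for all $h$ by continuity.

Let $q$ have positive entries, and let $h$ minimize in the definition of $\mathcal E(\Sigma,q)$. For $v\perp\mathbf 1$,
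$$
\mathcal B(k+\partial_v,\,k+\partial_v)=Z\big[(k-\langle v,q\rangle)^2-v^\top Hv\big].
$$
This restriction is nondegenerate and already has $K-1$ negative eigenvalues. So $\mathcal B$ is nonnegative on its orthogonal complement.

Given a symmetric matrix $S$, choose $k$ and $v$ so that $\mathcal D=\frac12\langle S,\nabla^2\rangle+\partial_v+k$ lies in that complement. Then $\mathcal DZ=0$ and $\mathcal D^2Z\ge0$ at $h$. These are the first two derivatives at zero of $e^{kt}Z(\Sigma+tS,h+tv)$. Hence $\Lambda(\Sigma+tS,h+tv)$ has nonpositive second derivative at zero. Up to an affine function of $t$, it touches $\mathcal E(\Sigma+tS,q)$ from above.

It follows that $\mathcal E(\cdot,q)$ is concave on positive definite matrices, and by continuity on the closed cone. Equation (9) transfers concavity to $M$.

**Part 3: A first-order bound.** Let $\Sigma=cc^\top\succ0$, let $q$ have positive entries, and let $A$ be as in (a). We show that
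$$
D(q,A)\ge M(\Sigma,q).\tag{13}
$$
The heat-flow argument is in the spirit of Bakry and Ledoux (1996) and Mossel and Neeman (2015).

We may assume that the $A_i$ are compact and have positive measure. Let $\mu=\sum_iq_i\gamma(\cdot\mid A_i)$, whose relative entropy with respect to $\gamma$ is $D(q,A)$. By Brenier (1991), a Lipschitz convex function $\phi$ has a gradient that transports $\gamma$ to $\mu$. Set
$$
v_i(t,x)=\Pr\big(\nabla\phi(x+\sqrt t\,\xi)\in A_i\big),\qquad F(t,x)=t^{-1/2}M(\Sigma,v(t,x)).
$$

*The function $F$ is a subsolution.* Fix $(t,x)$, and let $I$ be the index of the set containing $\nabla\phi(x+\sqrt t\,\xi)$. The matrix $B=\sqrt t\,\nabla v$ has rows $\mathbb E[\xi;I=i]$, which sum to zero. Take $H_0$ at $(\Sigma,v)$ and put $z=H_0^+B$. By (9) and (10), $\langle H_0,\Sigma\rangle=M(\Sigma,v)$. Concavity gives
$$
\langle B,z\rangle=\mathbb E\langle z_I,\xi\rangle\le M(zz^\top,v)\le\tfrac12M(\Sigma,v)+\tfrac12\langle B,z\rangle .
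$$
Consequently,
$$
(\partial_t-\tfrac12\Delta)F=\tfrac12t^{-3/2}\big(\langle B,z\rangle-M(\Sigma,v)\big)\le0.
$$
Write $\varphi_t$ for the $N(0,tI)$ density. Since $F$ is bounded away from time zero,
$$
M(\Sigma,q)=F(1,0)\le\int F(t,x)\varphi_{1-t}(x)\,dx\qquad(0<t<1).\tag{14}
$$

*An upper bound for $F$.* Put $\psi(y)=\phi(x+\sqrt t\,y)/\sqrt t$. Let $x_i$ minimize the convex conjugate $\psi^*$ on $A_i$, and set $h_i=-\psi^*(x_i)$. Then
$$
\langle\xi,\nabla\psi(\xi)\rangle=\psi(\xi)+\psi^*(\nabla\psi(\xi))\ge\max_i(\langle x_i,\xi\rangle+h_i)-h_I .
$$
The Sudakov–Fernique inequality with offsets (Vitale, 2000) states that the expected maximum does not increase when the distances $|x_i-x_j|$ decrease. Since $|x_i-x_j|\ge|c_i-c_j|$, taking expectations and integrating by parts gives
$$
F(t,\cdot)\le(\Delta\phi)*\varphi_t,\tag{15}
$$
where $\Delta\phi$ is the distributional Laplacian, a nonnegative measure.

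*The limit $t\downarrow0$.* Let $\mathcal J$ be the set of points where $\partial\phi$ meets at least two of the $A_i$. This set is closed and Lebesgue null. Near any other point, $\nabla\phi$ lies almost everywhere in a single $A_i$. By (11) and Gaussian tail bounds, $F(t,\cdot)\to0$ locally uniformly off $\mathcal J$.

Let $f:\mathbb R^N\setminus\mathcal J\to[0,1]$ be continuous with compact support. Split the integral in (14) using $f$ and $1-f$, and apply (15) to the second part. As $t\downarrow0$, we obtain $M(\Sigma,q)\le\int(1-f)\varphi\,d\Delta\phi$. Letting $f$ increase to one off $\mathcal J$ yields
$$
M(\Sigma,q)\le\int\varphi\,d(\Delta\phi)_{\rm sing}.
$$

Finally, we follow the transport computation of Cordero-Erausquin (2002). The almost-everywhere Monge–Ampère equation (McCann, 1997) gives
$$
\begin{aligned}
D(q,A)&=\mathbb E\big[\tfrac12|\nabla\phi|^2-\tfrac12|\xi|^2-\log\det\nabla^2\phi\big]\\
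&\ge\mathbb E\big[\langle\xi,\nabla\phi\rangle-\operatorname{tr}\nabla^2\phi\big]=\int\varphi\,d(\Delta\phi)_{\rm sing},
\end{aligned}
$$
where $\nabla^2\phi$ is the pointwise Hessian. This proves (13).

**Part 4: An inequality for minimizers.** Let $q$ have positive entries. Suppose that $A$ minimizes $D(q,\cdot)$, with finite value, subject to prescribed positive lower bounds on the mutual distances. Let $I\sim q$, and given $I=i$ let $W\sim\gamma(\cdot\mid A_i)$. Put
$$
B_i=\mathbb E[W;I=i],\qquad\nu=\mathbb E|W|^2-N.
$$
A change of variables shows that $\nu$ is the derivative of $D(q,tA)$ at $t=1$. We claim that, for every $z\in\mathbb R^{K\times N}$,
$$
\mathcal E(zz^\top,q)\ge D(q,A)-\nu+\langle B,z\rangle.\tag{16}
$$

Fix $h$ and let $\chi(x)=\max_i(\langle z_i,x\rangle+h_i)$. Let $V$ be the image of $W$ under the Brenier map onto the law proportional to $e^{-\chi}\gamma$. Write $\mathrm{KL}$ for relative entropy with respect to $\gamma$, and $\mathsf h$ for differential entropy.

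For $t>0$, the map $W\mapsto W+tV$ does not decrease distances. The closures of the images of the $A_i$ are therefore admissible. Minimality and data processing give $\mathrm{KL}(W+tV)\ge\mathrm{KL}(W)$. Concavity of $\mathsf h$ along displacement interpolation (McCann, 1997) gives
$$
\mathsf h(W+tV)\ge N\log(1+t)+\frac{\mathsf h(W)+t\,\mathsf h(V)}{1+t}.
$$
Combining these at first order in $t$ gives $\mathbb E\langle W,V\rangle\ge N+\mathsf h(V)-\mathsf h(W)$. Equivalently,
$$
\nu\ge D(q,A)-\mathrm{KL}(V)+\tfrac12\mathbb E|W-V|^2 .
$$
We also have
$$
\begin{aligned}
\mathrm{KL}(V)&=\Lambda(zz^\top,h)-\mathbb E\chi(V)\le\Lambda(zz^\top,h)-\mathbb E\langle z_I,V\rangle-\langle q,h\rangle,\\
\tfrac12\mathbb E|W-V|^2&\ge\mathbb E\langle W-V,z_I\rangle-\tfrac12\mathbb E|z_I|^2 .
\end{aligned}
$$
Substituting these bounds and optimizing over $h$ proves (16).

**Part 5: Proof of (a).** We may assume that $\Sigma=cc^\top\succ0$. Otherwise, use $(1-\eta)\Sigma+\eta d_0^2I/2$, where $d_0>0$ bounds the mutual distances from below, and let $\eta\downarrow0$. We argue by induction on $K$. For $K=1$, $\mathcal E=0\le D$.

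Fix $\eta\in(0,1/2)$ and put $\tau(\lambda)=(1-\eta)\lambda e^{-\eta\lambda}$. Consider
$$
\Xi(\lambda,q,A)=\lambda^{-2}\big[D(q,A)-\mathcal E(\tau(\lambda)^2\Sigma,q)\big]
$$
for $0<\lambda\le1$, $q\in\Delta_K$, and closed sets with $\operatorname{dist}(A_i,A_j)\ge\lambda|c_i-c_j|$. It suffices to prove $\Xi\ge0$, since we can then take $\lambda=1$ and $\eta\downarrow0$.

By induction, $\Xi\ge0$ when $q$ has a zero entry. By (12) and (13), $\Xi\ge0$ for all sufficiently small $\lambda$, uniformly in $q$.

Suppose that $\inf\Xi<0$. Along a minimizing subsequence, $\lambda$ and $q$ converge, and the functions $\min\{1,\operatorname{dist}(\cdot,A_i)\}$ converge locally uniformly. The zero sets of their limits satisfy the limiting distance constraints. By Fatou's lemma, their measures are at least the upper limits of the $\gamma(A_i)$. Thus the infimum is attained, at some $\lambda>0$ and some $q$ with positive entries.

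At this minimizer, use the notation of Part 4 and put
$$
\Sigma_*=\tau(\lambda)^2\Sigma,\qquad\delta=\mathcal E(\Sigma_*,q)-D(q,A),\qquad\nu_0=\langle L,\Sigma_*\rangle>0,
$$
with $H$ and $L$ evaluated at $(\Sigma_*,q)$. We use three variations.

*Dilation.* Compare with $(t\lambda,q,tA)$ for $t\le1$. Differentiating at $t=1$ gives
$$
\nu\le(1-\eta\lambda)\nu_0-2\delta.\tag{17}
$$

*Translation.* As in Milman and Neeman (2022), we take the second variation under translations. Compare with $(\lambda,q+t\zeta,A-tv)$, where $\zeta\perp\mathbf 1$. The first variation gives $\sum_iB_i=0$. With $b=Bv$, the second gives
$$
\mathbb E\langle v,W\rangle^2-|v|^2\le\sum_i\frac{(b_i-\zeta_i)^2}{q_i}+\zeta^\top H^+\zeta .
$$
For $\zeta=HL^+b$, the right side equals $b^\top L^+b$. Summing over an orthonormal basis of vectors $v$ yields
$$
\nu\le\langle B,L^+B\rangle.\tag{18}
$$

*Expansion.* Apply (16) with $z=L^+B$. By Part 2, $\mathcal E(zz^\top,q)$ lies below the tangent at $\Sigma_*$. Therefore
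$$
\nu\ge-\delta+\tfrac12\nu_0+\tfrac12\langle B,L^+B\rangle .
$$
Together with (18), this gives $\nu\ge\nu_0-2\delta$, contradicting (17). This proves (a).

**Part 6: Proof of (b).** For $t>0$, the sets $A_i=\Omega_i+\sqrt2\,te_i$ in $\mathbb R^K$ have mutual distances at least $2t$. Let $q=\mathbf 1/K$. By convexity and symmetry, $h=0$ minimizes in the definition of $\mathcal E(2t^2I,q)$. Completing the square gives
$$
\mathcal E(2t^2I,q)=-\log a_K(t)=D(q,A).
$$
This proves the equality case. By (a), it also shows that $A$ is a minimizer, so Part 4 applies.

Dilating these sets multiplies $t$ by the same factor, so $\nu=t\kappa(t)$. Differentiating (2) gives $\kappa(t)=\sqrt2\,KB_{11}$. The sets are permuted by coordinate permutations and are invariant under translation along $\mathbf 1$. Hence
$$
B_i=\frac{\kappa(t)}{\sqrt2(K-1)}\,(e_i-\mathbf 1/K).
$$
Inequality (16) becomes
$$
\mathcal E(cc^\top,q)\ge-\log a_K(t)+\kappa(t)(\ell(c)-t).
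$$
Taking $t=\ell(c)$ proves (b). ∎

## References

- D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 1996.
- K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 1988.
- A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 1991.
- D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 2002.
- E. Dobriban, H. Hassani, D. Hong, and A. Robey. Provable tradeoffs in adversarially robust classification. *IEEE Transactions on Information Theory*, 2023.
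- A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- N. Gozlan and R. Herry. Multiple sets exponential concentration and higher order eigenvalues. arXiv:1804.06133, 2018.
- N. Ho-Nguyen and S. J. Wright. Adversarial classification via distributional robustness with Wasserstein ambiguity. *Mathematical Programming*, 2023.
- B. C. Le, T. V. Dao, B. T. Nguyen, and H. T. M. Chu. Wasserstein robust classification error: Surrogate loss misalignment and distributional attacks. arXiv:2510.10000, 2025.
- M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
- R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.
- P. McMullen. On simple polytopes. *Inventiones Mathematicae*, 1993.
- E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics*, 2022.
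- E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *Journal of the European Mathematical Society*, 2015.
- M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
- V. A. Timorin. An analogue of the Hodge–Riemann relations for simple convex polytopes. *Russian Mathematical Surveys*, 1999.
- R. A. Vitale. Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society*, 2000.
- *Lévy–Gromov isoperimetric inequalities for clusters*. arXiv:2612.38858, 2026.
- *Spherical and Euclidean multi-bubble problems: Critical case*. arXiv:2612.11573, 2026.
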